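\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{Optimal Convergence Time for Renewal Optimization with Arbitrary Task Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller processes tasks one after another. It sees the processing modes of the current task, and the mode it picks fixes the duration and the reward. Existing convergence guarantees for maximizing reward per unit time assume i.i.d.\ tasks, and they degrade polynomially as the shortest duration $T_{min}$ shrinks. This paper removes both restrictions and measures convergence in elapsed time. The task process is described only by a \emph{backlog profile} $\beta$, where $\beta(\delta)$ bounds how far a clairvoyant schedule falls behind the rate $\theta^*-\delta$. We give an algorithm that knows $\beta$ but not $\theta^*$, and whose regret at every time $t$ is of order at most
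$$\Lambda(t)=\inf_{0<\epsilon\le 1}\Big\{\epsilon t+\sum_{\epsilon\le 2^{-i}\le 1}\beta(2^{-i})\Big\}.$$
A matching converse holds for every profile that satisfies a doubling condition. In particular, the optimal regret on arbitrary sequences of bounded burstiness is $\Theta(\log t)$. For i.i.d.\ tasks with bounded reward rates, the regret is $O(\sqrt t)$ with a universal constant, and it is $O(\log t)$ under strong concavity. The square root bound extends to concave utilities in any dimension. Although every decision set is fully observed, such guarantees require deliberate exploration: the Robbins--Monro and certainty-equivalent rules keep a constant optimality gap for a time of order $1/T_{min}$.
\end{abstract}

\section{Introduction}

A controller works through a stream of tasks, one at a time and without gaps. Task $k\in\{0,1,2,\ldots\}$ occupies \emph{frame} $k$. When the frame opens, the controller learns the task type $S[k]$ and, with it, a set $\D[k]$ of available (duration, reward) pairs, called \emph{modes}. It commits to one mode $(T[k],R[k])\in\D[k]$ and sees the next task $T[k]$ time units later. Its aim is to bring the reward per unit time close to the best achievable rate $\theta^*$, which it does not know. This is the renewal optimization problem of Neely \cite{neely13,neely21}.

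The problem has two special features. First, a controller that is told the number $\theta^*$ needs no statistics at all. By maximizing $R[k]-\theta^*T[k]$ on each frame, it maximizes $\sum_k(R[k]-\theta^*T[k])$ on every sample path. It therefore makes sense to ask what it costs to learn this one number when no statistical model is assumed. Second, the controller decides how long the tasks take. The number of tasks is then a poor measure of time, and the controller influences how quickly information reaches it. This paper determines the cost of learning, in elapsed time, for arbitrary task processes.

\subsection{Prior work}

The closest work is \cite{neely21}. For i.i.d.\ tasks it updates an estimate of $\theta^*$ by a Robbins--Monro iteration. After $K$ tasks the optimality gap is $O(1/\sqrt K)$ in general and $O(\log(K)/K)$ under strong concavity, and both rates have matching converses. The stepsize uses a lower bound $T_{min}$ on the mean frame length, and the bounds contain the factors $T_{min}^{-2}$ and $T_{min}^{-3}$, respectively. That paper distinguishes its problem from bandit models such as \cite{cayci} because the outcome of every mode is known in advance.

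Later work adds constraints \cite{neely24} and concave utilities \cite{neely26}, with guarantees over any block of $\Theta(1/\epsilon^2)$ i.i.d.\ tasks. The constants again depend on the shortest duration. Boursier, Garrec, Perchet and Scarsini \cite{boursier} treat i.i.d.\ accept/reject decisions with Poisson proposals and note a resemblance to one-armed bandits. For known rewards they prove $O(\sqrt t)$ regret in elapsed time for a certainty-equivalent rule. Their constant grows polynomially with the proposal rate, which plays the role of $1/T_{min}$.

Describing a process by its rate and burstiness goes back to Cruz \cite{cruz}. For networks with fixed slots and arbitrary inputs, Neely \cite{universal} compares against lookahead policies, and Liang and Modiano \cite{liang} compare against policies of limited backlog. Our benchmark is of the latter kind.

Our algorithm combines several known ideas. The rule that maximizes $R-\theta T$ is due to Dinkelbach \cite{dinkelbach}. Adapting a stepsize to the recent motion of the estimate appears in Kesten \cite{kesten} and, with a sequential test at each level, in Taylor and Creelman \cite{pest}. Backtracking as a substitute for high-confidence tests is from noisy search \cite{feige}, and is used for regret minimization in \cite{vakili}. We turn a rule for meeting a known target into an optimizing algorithm. Feng, Ma and Zhu \cite{feng} give a reduction in the opposite direction for stochastic bandits.

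\subsection{Our contributions}

\begin{itemize}
\item For every backlog profile, we give an algorithm with regret $O(\Lambda(t))$ at all times (Theorem \ref{thm:main}). Tasks may be dependent, nonstationary, or deterministic. Rewards may be heavy-tailed and frames may be arbitrarily short. The algorithm stores a constant number of real variables.

\item We prove an $\Omega(\Lambda(t))$ converse for every profile (Theorem \ref{thm:converse}). Together, the two theorems give the minimax regret up to a constant factor.

\item For i.i.d.\ tasks, one algorithm attains both rates of \cite{neely21} in elapsed time, with no dependence on $T_{min}$ (Corollary \ref{cor:rates} and Theorem \ref{thm:curved}). The square root rate also holds for concave utilities (Theorem \ref{thm:utility}).

\item Exploration is necessary for these guarantees (Theorem \ref{thm:explore}). The dependence on $T_{min}$ in \cite{neely21} therefore cannot be removed by a better analysis of the same algorithm.
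\end{itemize}

\section{Examples}

\subsection{Rare valuable tasks}\label{sec:jackpot}

Fix $h\in(0,1/2]$. An \emph{ordinary} task has modes $(h,0)$ and $(1,1/4)$, so it can be skipped quickly or performed for a modest reward. A \emph{jackpot} has the single mode $(1,1)$. In System 0 every task is ordinary, and performing all tasks gives the optimal rate $1/4$. In System 1 each task is independently a jackpot with probability $h$. Skipping all ordinary tasks then gives rate $1/(2-h)>1/2$.

In System 1, a controller that performs ordinary tasks waits about $1/h$ time units for its first jackpot. A controller that skips them waits about one time unit. Until that jackpot appears, all the evidence says that skipping is a waste. Section \ref{sec:explore} shows that a good algorithm must skip anyway.

\subsection{Bursty tasks}

Suppose a long-run rate near $\theta$ has been available, and then a run of poor tasks begins. If the run is a temporary burst, it is best to hurry through it in short modes. If it marks a lasting decline, time is worth less than before and longer modes are better. A controller that knows $\theta^*$ faces no dilemma, but a learning controller must guess. Section \ref{sec:converse} forces one such guess at every scale of accuracy.

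\section{Formulation}

\subsection{Structural assumptions}

Let $\F_0\subseteq\F_1\subseteq\cdots$ be a filtration, where $\F_k$ is the history before frame $k$. Each $\D[k]$ is a nonempty compact subset of $(0,1]\times[0,\infty)$ that is determined by $\F_{k+1}$. It may depend on earlier decisions. Maximizers are chosen by a fixed measurable rule. To ensure that time advances, assume that almost surely
$$\textstyle\sum_{k=0}^\infty\min\{d:(d,r)\in\D[k]\}=\infty .$$
This is automatic for i.i.d.\ tasks.

The unit of time is thus the longest duration. The unit of reward is chosen so that a known upper bound on $\theta^*$ equals $1$. Negative rewards with $r/d$ bounded below are handled by adding a multiple of the duration. Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\subsection{Backlog profiles}

A number $\theta$ that is charged per unit of time is called a \emph{price}. Define
$$V_k(\theta)=\max_{(d,r)\in\D[k]}\{r-\theta d\},\qquad B_k(\theta)=\sup_{n\ge k}\ \sum_{i=k}^{n-1}\big(-V_i(\theta)\big).$$
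Imagine that reward is owed at rate $\theta$ from the start of frame $k$. Then $B_k(\theta)$ is the smallest peak debt at frame boundaries that any schedule can achieve, even one that knows all future tasks. It is nondecreasing in $\theta$ and is zero for $\theta\le0$.

A \emph{profile} is a nonincreasing function $\beta:(0,1]\to[1,\infty)$ such that, for some positive integer $A$,
$$\beta(\delta/2)\le A\beta(\delta)\qquad\forall\delta\in(0,1].$$
The task process \emph{sustains the rate $\theta^*\in[0,1]$ with profile $\beta$} if
\begin{equation}\label{eq:sustain}
P\big[B_k(\theta^*-\delta)\le\beta(\delta)\ \big|\ \F_k\big]\ge 1/2\quad\text{a.s., for all $k\ge 0$ and $\delta\in(0,1]$.}
\end{equation}
Only the conditional median of the backlog is restricted. For a deterministic sequence, \eqref{eq:sustain} says that $B_k(\theta^*-\delta)\le\beta(\delta)$.

\subsection{Optimization goal}

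Let $\tau[k]=\sum_{i<k}T[i]$ be the start time of frame $k$. Let $K(t)=\max\{k:\tau[k]\le t\}$ be the number of tasks completed by time $t$, and let $W(t)=\sum_{k<K(t)}R[k]$ be their total reward. The \emph{regret} is
$$\Reg(t)=\theta^*t-\E[W(t)].$$
The \emph{cost} of a set of frames is the sum of $\theta^*T[k]-R[k]$ over that set. Let $\Delta(K)$ be the cost of the first $K$ frames. Then
\begin{equation}\label{eq:boundary}
\Delta(K(t))\le\theta^*t-W(t)\le\Delta(K(t))+1 .
\end{equation}
The controller knows $\beta$ but not $\theta^*$. Our bounds hold simultaneously for every $\theta^*$ that satisfies \eqref{eq:sustain}. They are stated in terms of
$$\Gamma(\epsilon)=\sum_{i\ge0:\ 2^{-i}\ge\epsilon}\beta(2^{-i}),\qquad\Lambda(t)=\inf_{0<\epsilon\le1}\{\Gamma(\epsilon)+\epsilon t\}.$$

\subsection{Profiles of some task processes}

\begin{lem}\label{lem:det}
Fix a deterministic task sequence. Suppose some schedule earns at least $\theta^*s-f(s)$ on every block of consecutive tasks, where $s$ is the time it spends on that block. If $f(s)=b\ge1$, then \eqref{eq:sustain} holds with $\beta\equiv b$. If $f(s)=s^\alpha$ with $0<\alpha<1$, then \eqref{eq:sustain} holds with $\beta(\delta)=\delta^{-\alpha/(1-\alpha)}$.
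\end{lem}

\begin{IEEEproof}
Bounding each $V_i(\theta^*-\delta)$ below by the mode of that schedule gives $B_k(\theta^*-\delta)\le\sup_{s\ge0}\{f(s)-\delta s\}$. In the second case, $s^\alpha-\delta s$ is positive only for $s<\delta^{-1/(1-\alpha)}$.
\end{IEEEproof}

The first case includes every periodic sequence, with $\theta^*$ equal to its optimal long-run rate.

For random tasks we use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$. The next proof follows Kingman \cite{kingman}.

\begin{lem}\label{lem:mart}
Let $\theta^*\in[0,1]$, and let $(T^*[k],R^*[k])$ attain $V_k(\theta^*)$. Suppose that for some $p\in(1,2]$, some $v\ge1$, and all $k$,
$$\E[V_k(\theta^*)\,|\,\F_k]\ge0,\qquad \E\big[\max\{T^*[k],R^*[k]\}^p\,\big|\,\F_k\big]\le v\,\E[T^*[k]\,|\,\F_k].$$
Then \eqref{eq:sustain} holds with $\beta(\delta)=(v/\delta)^{1/(p-1)}$.
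\end{lem}

\begin{IEEEproof}
Let $\theta=\theta^*-\delta$, which we may assume is positive, and let $\eta=1/\beta(\delta)\le1$. The variable $Q_k=\theta T^*[k]-R^*[k]$ satisfies
$$-V_k(\theta)\le Q_k\le1,\qquad |Q_k|\le\max\{T^*[k],R^*[k]\},\qquad \E[Q_k|\F_k]\le-\delta\,\E[T^*[k]|\F_k].$$
Since $e^z\le1+z+|z|^p$ for $z\le1$,
$$\E[e^{\eta Q_k}|\F_k]\le1+(v\eta^p-\delta\eta)\,\E[T^*[k]|\F_k]=1 .$$
Ville's inequality gives $P[B_k(\theta)>1/\eta\,|\,\F_k]\le1/e$.
\end{IEEEproof}

For i.i.d.\ tasks, the optimal rate is the root of $\E[V_0(\theta)]=0$ \cite{neely13}. The first hypothesis then holds at the optimal rate, and our benchmark is the same as that of \cite{neely21}. If all modes satisfy $r\le d$, the second hypothesis holds with $p=2$ and $v=1$. Hence the single profile $\beta(\delta)=1/\delta$ is valid for all such systems, however short their frames are.

\section{An iterative algorithm}

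Fix a profile $\beta$ with doubling constant $A$. Set $L=1300A$ and $n(w)=L\beta(w)/w$.

A \emph{test} of price $\theta$ at step $w$ proceeds as follows. If $\theta>1$, the test fails at once and uses no frames. Otherwise, on each frame:
\begin{itemize}
\item Choose $(T[k],R[k])\in\D[k]$ to maximize $R[k]-\theta T[k]$.
\item If the sum of $\theta T[i]-R[i]$ over the frames of this test exceeds $\beta(w)$, stop. The test \emph{fails}.
\item Otherwise, if the test has lasted at least $n(w)$ time units, stop. The test \emph{passes}.
\end{itemize}

The algorithm keeps an estimate $u$ and a step $w$, initially $(u,w)=(0,1)$. It repeats the following \emph{round} forever:
\begin{itemize}
\item Test the prices $u+2Lw,\ u+(2L-1)w,\ u+(2L-2)w,\ldots$ at step $w$, until one passes. Let $u'$ be the price that passes and let $F$ be the number of failures.
\item Set $w'=2w$ if $F<L$, and $w'=w/2$ otherwise. Replace $(u,w)$ by $(u',w')$.
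\end{itemize}

Each round begins above the current estimate. High prices favor short modes, so this is where the algorithm explores. The step doubles when the estimate rises sharply, which repairs earlier underestimates.

Every test ends, because time advances. A nonpositive price cannot fail, so every round ends. If $u>-2w$, the first price of the round is positive, and so $u'>-w\ge-2w'$. By induction, $-2w<u\le1$ always holds. When $w=1$, the first $L$ prices exceed $1$ and the step is halved. Thus $w\in\{1,\frac12,\frac14,\ldots\}$, and every price used on a frame lies in $(-1,1]$.

\subsection{Analysis of one round}

Assume \eqref{eq:sustain} and fix a round with state $(u,w)$. Let $\hat P$ and $\hat\E$ denote probability and expectation given the history at its start. Put
$$b=\beta(w),\qquad x=(\theta^*-u)/w .$$
The \emph{level} of a price $\theta$ is $(\theta^*-\theta)/w$. The round tests the levels $y_0,y_0+1,\ldots,y$, where $y_0=x-2L$ and $y=y_0+F$. Let $G$ be the number of failed tests whose level is at least $1$. Define
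$$X=2(F+1)+2L(G+2)y^+,\qquad \lambda=\begin{cases}1/2&\text{if the step is doubled,}\\ 2A&\text{if it is halved.}\end{cases}$$

\begin{lem}\label{lem:round}
The following hold.
\begin{enumerate}
\item[(a)] $\hat P[G\ge i]\le2^{-i}$ for all $i\ge0$, and $y^+\le y_0^++2+G$. If $y_0>0$, the step is halved with conditional probability at most $2^{1-L}$.
\item[(b)] Every initial segment of the round has cost at most $bX$. The whole round has cost at most $b(X-Ly^-)$.
\item[(c)] $\hat\E[X]\le2x^-+6Lx^++27L$ and $\hat\E[\lambda y^+]\le\frac58x^++6A$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) A test of level at least $1$ has price at most $\theta^*-w$. If it starts on frame $k$ and fails, then $B_k(\theta^*-w)>\beta(w)$. The starting frame is a stopping time, and $w$ takes countably many values. So by \eqref{eq:sustain} each such test fails with probability at most $1/2$, given the history at its start. This bounds the tail of $G$.

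If $y\ge1$, then $y-G$ is the first level that is at least $1$, and that level is at most $\max\{y_0,2\}$. This bounds $y^+$. If $y_0>0$, at most one tested level is below $1$. Halving then requires $G\ge L-1$.

(b) Consider a test of price $\theta$ and level $z$. One frame adds at most $1$ to the sum of $\theta T-R$, so this sum never exceeds $b+1\le2b$. The test lasts at most $n(w)+1\le2Lb/w$. The cost of an initial segment of the test equals this sum plus $zw$ times the duration of the segment. It is therefore at most $2b+2Lbz^+$. There are $F+1$ tests, at most $G+2$ of them have positive level, and no level exceeds $y$. This proves the first claim. The passing test lasts at least $Lb/w$, so if $y<0$ its cost is at most $2b-Lby^-$. This proves the second claim.

(c) By (a), $\hat\E[G]\le1$ and $\hat\E[G^2]\le3$, so $\hat\E[(G+2)^2]\le11$. Also $y_0^+\le x^+$ and
$$F=y-y_0\le y_0^-+2+G\le x^-+2L+2+G .$$
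Hence $\hat\E[X]\le2x^-+4L+8+2L(3x^++11)$, which gives the first bound. For the second, (a) gives
$$\hat\E[\lambda y^+]\le y_0^+\,\hat\E[\lambda]+2A\,\hat\E[2+G]\le y_0^+\big(\tfrac12+2A\cdot2^{1-L}\big)+6A\le\tfrac58x^++6A .$$
\end{IEEEproof}

\subsection{Analysis of the update rule}

Nothing has been assumed about prices above $\theta^*$. They may pass for a long time and then begin to fail, so $u$ need not converge. The next lemma shows that the extra reward collected while such prices pass pays for the later correction.

Fix $\epsilon\in(0,1]$, which is used only in the analysis. Let $H(w)$ be the sum of $\beta(2^{-i})$ over all $i$ with $\epsilon\le2^{-i}\le w$. Set $\gamma=315AL$ and note that $4\gamma\le L(L-1)$. Define the potential
$$\Phi(u,w)=\gamma H(w)+\beta(w)\big(48Lx^++2x^-\big),\qquad x=(\theta^*-u)/w .$$
The first term pays for refining the step down to $\epsilon$. The second pays for correcting the current error.

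\begin{lem}\label{lem:drift}
Define
$$Z=\gamma H(w/2)+b\big(X+48L\lambda y^++2\gamma\,1_{\{x>L/2\}}\big).$$
Every initial segment of the round has cost at most $Z$, and the whole round has cost at most $Z-\Phi(u',w')$. Further,
\begin{equation}\label{eq:drift}
\hat\E[Z]\le\Phi(u,w)+\gamma b\,1_{\{w<\epsilon\}} .
\end{equation}
\end{lem}

\begin{IEEEproof}
The first claim holds because $Z\ge bX$. The new value of $x$ is $yw/w'$, and $\beta(w')w/w'\le\lambda b$. Also $H(w')\le H(w/2)+2b\,1_{\{F<L\}}$. By Lemma \ref{lem:round}(b), the cost of the round plus $\Phi(u',w')$ is therefore at most
$$Z+b\Big(-(L-2\lambda)y^-+2\gamma\,1_{\{F<L\}}-2\gamma\,1_{\{x>L/2\}}\Big).$$
Since $L\ge2\lambda$, the bracket is nonpositive if $F\ge L$ or $x>L/2$. In the remaining case $\lambda=1/2$ and $y=x-2L+F<-L/2$. The bracket is then at most $-L(L-1)/2+2\gamma\le0$. This proves the second claim.

Finally, $H(w)-H(w/2)=b\,1_{\{w\ge\epsilon\}}$. By Lemma \ref{lem:round}(c),
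\begin{align*}
\frac{\hat\E[Z]-\Phi(u,w)}{b}&\le-\gamma\,1_{\{w\ge\epsilon\}}+27L+288AL+(6L+30L-48L)x^++2\gamma\,1_{\{x>L/2\}}\\
&\le\gamma\,1_{\{w<\epsilon\}}-12Lx^++2\gamma\,1_{\{x>L/2\}} .
\end{align*}
The last two terms have a nonpositive sum because $6L^2\ge2\gamma$.
\end{IEEEproof}

\subsection{Online performance theorem}

\begin{thm}\label{thm:main}
(General performance) Suppose the task process sustains $\theta^*$ with profile $\beta$. Let $C_A=5\cdot10^5A^2$. The algorithm satisfies
$$\Reg(t)\le C_A\Lambda(t)\qquad\forall t\ge0 .$$
It also satisfies $\E[\Delta(K)]\le C_A\Lambda(\E[\tau[K]])$ for every positive integer $K$.
\end{thm}

\begin{IEEEproof}
Let $K$ be either a fixed integer or $K(t)$. Index the rounds by $j=1,2,\ldots$, and let $w_j,\Phi_j,Z_j$ be the quantities of round $j$. Let $M$ be the round that contains frame $K$. The event $\{M\ge j\}$ says that round $j$ starts by frame $K$ in the first case, and by time $t$ in the second. It is thus determined at the start of round $j$. Every round lasts at least $L$ time units, so $M$ is bounded. For each $j$, the variables $\Phi_j$ and $Z_j$ are bounded because $w_j\ge2^{-j}$.

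By Lemma \ref{lem:drift},
$$\Delta(K)\le\sum_{j<M}(Z_j-\Phi_{j+1})+Z_M=\Phi_1+\sum_{j\le M}(Z_j-\Phi_j).$$
Taking expectations gives
\begin{align*}
\E[\Delta(K)]&\overset{(a)}{\le}\Phi_1+\gamma\,\E\Big[\sum_{j\le M}\beta(w_j)1_{\{w_j<\epsilon\}}\Big]\\
&\overset{(b)}{\le}\Phi_1+\frac{\gamma\epsilon}{L}\,\E\Big[\sum_{j=2}^{M}n(w_j)\Big]\\
&\overset{(c)}{\le}\Phi_1+630A^2\epsilon\,\E[\tau[K]].
\end{align*}
Here (a) is \eqref{eq:drift}, and (b) uses $w_1=1\ge\epsilon$ and $\beta(w)=w\,n(w)/L$. Step (c) uses $n(w_j)\le2A\,n(w_{j-1})$ and the fact that each round $j<M$ lasts at least $n(w_j)$ and ends by time $\tau[K]$.

The initial potential satisfies $\Phi_1\le(\gamma+48L)\Gamma(\epsilon)\le471900A^2\,\Gamma(\epsilon)$. For $K=K(t)$, use $\tau[K]\le t$, inequality \eqref{eq:boundary}, and $\Gamma(\epsilon)\ge1$. The algorithm does not depend on $\epsilon$, so in both cases we may take the infimum over $\epsilon$.
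\end{IEEEproof}

\begin{cor}\label{cor:rates}
With the profiles of Lemmas \ref{lem:det} and \ref{lem:mart}, the following hold for $t\ge1$.
\begin{enumerate}
\item[(a)] If $f(s)=b$, then $\Reg(t)\le C_1b\,(2+\log_2(t/b))$ for $t\ge b$.
\item[(b)] If $f(s)=s^\alpha$, then $\Reg(t)=O(t^\alpha)$, with a constant that depends only on $\alpha$.
\item[(c)] Under Lemma \ref{lem:mart}, $\Reg(t)=O((vt)^{1/p})$, with a constant that depends only on $p$.
\item[(d)] For i.i.d.\ tasks whose modes satisfy $r\le d$,
$$\Reg(t)\le3C_2\sqrt t,\qquad\theta^*-\frac{\sum_{k<K}\E[R[k]]}{\sum_{k<K}\E[T[k]]}\le\frac{3C_2}{\sqrt{\E[\tau[K]]}} .$$
\end{enumerate}
\end{cor}

\begin{IEEEproof}
For (a), take $\epsilon=b/t$. For (b), $\Gamma(\epsilon)$ is a geometric sum, and we take $\epsilon=t^{\alpha-1}$. For (c), $\Gamma(\epsilon)\le2\beta(\epsilon)$, and the choice $\epsilon=(vt)^{1/p}/t$ gives $\Lambda(t)\le3(vt)^{1/p}$. If this $\epsilon$ exceeds $1$, it suffices to note that cost never exceeds elapsed time. Part (d) is the case $p=2$, $v=1$, $A=2$ of both bounds in Theorem \ref{thm:main}.
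\end{IEEEproof}

\subsection{Strongly concave curvature}

Let the tasks be i.i.d.\ with $r\le d$ for all modes, and let $\theta^*$ be the optimal rate. Let $(d(\theta),r(\theta))$ be the mean duration and reward of the mode chosen at price $\theta$. Suppose that for some $\kappa$,
\begin{equation}\label{eq:curv}
\theta^*-r(\theta)/d(\theta)\le\kappa(\theta-\theta^*)^2\qquad\forall\theta\in[-1,1].
\end{equation}

This follows from the strong concavity condition of \cite{neely21}. That condition states that all achievable pairs of means satisfy $\theta^*d-r\ge\frac c2(d-d^*)^2$, where $(d^*,\theta^*d^*)$ is an optimal pair. Comparing the price-$\theta$ decision with the optimal one gives
$$\tfrac c2(d(\theta)-d^*)^2\le\theta^*d(\theta)-r(\theta)\le(\theta^*-\theta)(d(\theta)-d^*).$$
Hence $|d(\theta)-d^*|\le2|\theta-\theta^*|/c$, and the middle expression is at most $2(\theta-\theta^*)^2/c$. If $|\theta-\theta^*|\le cd^*/4$, then $d(\theta)\ge d^*/2$. For all other $\theta$, the left side of \eqref{eq:curv} is at most $1$. So \eqref{eq:curv} holds with $\kappa=\max\{4/(cd^*),\,16/(cd^*)^2\}$.

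\begin{thm}\label{thm:curved}
(Performance with curvature) Assume \eqref{eq:curv} and run the algorithm with $\beta(\delta)=1/\delta$ and $A=2$. There is a universal constant $C$ such that
$$\Reg(t)\le1+C\kappa\,(2+\log_2t)\qquad\forall t\ge1 .$$
\end{thm}

\begin{IEEEproof}
Here $L=2600$ and $n(w)=L/w^2$. The letter $C$ denotes universal constants that may change from line to line. Let $M$ be the number of rounds that start by time $t$, and let $x_j$ be the value of $x$ in round $j$. Note that $0\le x_1\le1$.

\emph{Step 1: High prices rarely pass.} The variable $\xi_k=R[k]-\theta^*T[k]$ satisfies $\E[\xi_k|\F_k]\le0$ and $\xi_k^2\le T[k]\le1$. Also $e^{z-z^2}\le1+z$ for $z\ge-1/2$. So during a test at step $w$, the process $\exp(\frac w2\sum\xi_k-\frac{w^2}4\sum T[k])$ is a supermartingale.

Suppose a test of level $z\le-1$ passes after duration $s\ge L/w^2$. Then $\sum\xi_k\ge|z|ws-1/w$, and the exponent is at least $L(|z|/2-1/4)-1/2\ge|z|$. By Ville's inequality, this has conditional probability at most $e^{-|z|}$. Summing over the levels of a round gives
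\begin{equation}\label{eq:tail}
\hat P[y\le-a]\le2e^{-a}\qquad\forall a\ge1 .
\end{equation}

\emph{Step 2: There are few rounds.} We have $x_{j+1}=\mu y$, where $\mu=w/w'\le\lambda$. Lemma \ref{lem:round}(c) gives $\hat\E[x_{j+1}^+]\le\frac58x_j^++12$. Summing over $j\le M$ and rearranging gives $\E[\sum_{j\le M}x_j^+]\le35\,\E[M]$.

If $x_j\le L/2$, doubling requires $y<-L/2$. By \eqref{eq:tail}, round $j$ therefore doubles the step with conditional probability at most $2x_j^+/L+1/8$. The number $D$ of doublings in the first $M$ rounds thus satisfies $\E[D]\le\E[M]/4$.

If $M\ge2$, round $M-1$ ends by time $t$, so $L/w_{M-1}^2\le t$. In all cases $1/w_M\le\sqrt t$. Counting halvings and doublings gives $M\le1+\frac12\log_2t+2D$. Hence
\begin{equation}\label{eq:rounds}
\E[M]\le2+\log_2t .
\end{equation}

\emph{Step 3: The levels stay small.} By Lemma \ref{lem:round}(a),
$$|x_{j+1}|^3\le4\mu^3(y_0^+)^3+32(y^-+2+G)^3 .$$
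If $y_0>0$, then $\hat\E[\mu^3]\le\frac18+8\cdot2^{1-L}\le\frac3{16}$. The variables $G$ and $y^-$ have exponential tails, by Lemma \ref{lem:round}(a) and \eqref{eq:tail}. So $\hat\E[|x_{j+1}|^3]\le\frac34|x_j|^3+C$. Summing over $j\le M$ gives
\begin{equation}\label{eq:cubes}
\E\Big[\sum_{j\le M+1}|x_j|^3\Big]\le C\,\E[M].
\end{equation}

\emph{Step 4: The regret.} Let $\theta[k]$ be the price on frame $k$. Both $\theta[k]$ and the event $\{\tau[k]\le t\}$ are determined by $\F_k$. The frame in progress at time $t$ has reward at most $1$. Conditioning on $\F_k$ and using \eqref{eq:curv} therefore gives
$$\Reg(t)\le1+\E\Big[\sum_{k:\,\tau[k]\le t}(\theta^*T[k]-R[k])\Big]\le1+\kappa\,\E\Big[\sum_{k:\,\tau[k]\le t}(\theta[k]-\theta^*)^2T[k]\Big].$$
A test of level $z$ contributes at most $z^2w^2\cdot2n(w)=2Lz^2$ to the last sum. The levels of round $j$ run in unit steps from $x_j-2L$ to $y$, and $|y|\le2|x_{j+1}|$. So round $j$ contributes at most $C(1+|x_j|^3+|x_{j+1}|^3)$. Now apply \eqref{eq:cubes} and \eqref{eq:rounds}.
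\end{IEEEproof}

This is the same algorithm as in Corollary \ref{cor:rates}(d). It is not told $\kappa$, or whether \eqref{eq:curv} holds.

\subsection{Concave utilities}

Because Theorem \ref{thm:main} allows the decision sets to depend on the past, it also handles vector rewards. Let the tasks be i.i.d.\ with compact sets of modes $(T,Y)\in(0,1]\times\mathbb R^m$ that satisfy $\|Y\|\le T$ in Euclidean norm. Let $\psi:\mathbb R^m\to\mathbb R$ be concave and $1$-Lipschitz, with $\psi(0)=0$. The optimal utility $\psi^*$ is the supremum of $\psi(\E[Y]/\E[T])$ over randomized decision rules for one frame \cite{neely26}. Let $Y_t=\sum_{k<K(t)}Y[k]$.

\begin{thm}\label{thm:utility}
There is an algorithm, which knows only $\psi$, such that
$$\E[\psi(Y_t/t)]\ge\psi^*-\frac{12C_2+6}{\sqrt t}\qquad\forall t\ge1 .$$
\end{thm}

\begin{IEEEproof}
We linearize $\psi$ by duality, as in \cite{agrawal}. For $\|g\|\le1$, let $\phi(g)=\max_{\|z\|\le1}\{\psi(z)-g^\top z\}$. This function is convex and $1$-Lipschitz, with values in $[0,2]$. Taking $g$ to be a supergradient of $\psi$ shows that
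\begin{equation}\label{eq:dual}
\psi(z)=\min_{\|g\|\le1}\{g^\top z+\phi(g)\}\qquad\text{whenever }\|z\|\le1 .
\end{equation}

Define $\ell_k(g)=g^\top Y[k]+\phi(g)T[k]$. Start with $g[0]=0$. Let $g[k+1]$ be the projection of $g[k]-\eta_k\nabla_k$ onto the unit ball, where $\nabla_k$ is a subgradient of $\ell_k$ at $g[k]$ with $\|\nabla_k\|\le2T[k]$, and $\eta_k=\tau[k+1]^{-1/2}$. For nonincreasing stepsizes on the unit ball, the online gradient bound \cite{zinkevich} is
$$\sum_{k<K}\ell_k(g[k])-\min_{\|g\|\le1}\sum_{k<K}\ell_k(g)\le\frac2{\eta_{K-1}}+\frac12\sum_{k<K}\eta_k\|\nabla_k\|^2 .$$
The right side is at most $6\sqrt{\tau[K]}$, since $\sum_{k<K}T[k]/\sqrt{\tau[k+1]}\le2\sqrt{\tau[K]}$.

On frame $k$, give mode $(T,Y)$ the scalar reward
$$R=\tfrac14\big(g[k]^\top Y+(\phi(g[k])+1)T\big)\in[0,T].$$
Run our algorithm on these rewards with $\beta(\delta)=1/\delta$. Put $\theta^*=(\psi^*+1)/4$. By \eqref{eq:dual}, any fixed one-frame rule satisfies
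$$\E[R-\theta^*T\,|\,\F_k]\ge\tfrac14\,\E[T]\big(\psi(\E[Y]/\E[T])-\psi^*\big).$$
Taking the supremum over rules gives $\E[V_k(\theta^*)|\F_k]\ge0$. Lemma \ref{lem:mart} and Theorem \ref{thm:main} then yield $\E[W(t)]\ge\theta^*t-3C_2\sqrt t$.

Let $K=K(t)$. By concavity with $\psi(0)=0$, then by \eqref{eq:dual} and the gradient bound,
$$t\,\psi(Y_t/t)\ge\tau[K]\,\psi(Y_t/\tau[K])\ge\sum_{k<K}\ell_k(g[k])-6\sqrt t\ge4W(t)-t-6\sqrt t .$$
Taking expectations proves the result.
\end{IEEEproof}

\section{Matching converse}\label{sec:converse}

The converse allows the algorithm to be randomized, to see each decision set in full, and to know $\beta$ and $t$. It uses only the durations $1/2$ and $1$, so it does not rely on short frames.

\begin{thm}\label{thm:converse}
Fix any profile $\beta$ with doubling constant $A$, any $t\ge96\beta(1/32)$, and any causal algorithm. There is a deterministic task sequence that sustains a rate $\theta^*$ with profile $\beta$, has $r\le d$ for all modes, and gives
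$$\Reg(t)\ge\frac{\Lambda(t)}{270A^5}.$$
\end{thm}

The proof occupies the next three subsections. As in the nested interval argument of Hazan and Kale \cite{hazan}, the value $\theta^*$ is revealed one scale at a time.

\subsection{System}

For $j\ge1$, let $\delta_j=32^{-j}$ and $N_j=\lfloor\beta(\delta_j)/\delta_j\rfloor$. Let $J\ge1$ be the largest integer with $3\beta(\delta_J)/\delta_J\le t$. Start with $U_1=1/2$. Phase $j\in\{1,\ldots,J\}$ begins with $N_j$ \emph{choice tasks}, each with the two modes
$$\text{long: }(1,\ U_j-\delta_j),\qquad\text{short: }\big(\tfrac12,\ \tfrac12U_j-\tfrac34\delta_j\big).$$
An independent fair coin then decides how the phase ends.
\begin{itemize}
\item \emph{Burst:} Set $U_{j+1}=U_j$, and append $N_j$ tasks with the single mode $(1,U_j+\frac34\delta_j)$.
\item \emph{Decline:} Set $U_{j+1}=U_j-\delta_j$, and append nothing.
\end{itemize}
Set $\theta^*=U_{J+1}$. After phase $J$, every task has the single mode $(1,\theta^*)$. All modes satisfy $0\le r\le d$, and
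\begin{equation}\label{eq:nested}
U_{j+1}-\delta_j/31\le\theta^*\le U_{j+1}.
\end{equation}
Phase $j$ lasts at most $2N_j$. Since $2\sum_{j\le J}N_j\le3\beta(\delta_J)/\delta_J$, every schedule finishes all phases by time $t$.

\subsection{The backlog}

Fix the coins and let $\theta=\theta^*-\delta$. In a decline phase, the long mode shows that $V_k(\theta)\ge0$. In a burst phase with $\delta\ge\delta_j$, we likewise have $V_k(\theta)\ge0$ throughout.

Now consider a burst phase with $\delta<\delta_j$. The choice tasks have $V_k(\theta)\ge-\frac34\delta_j$ by the short mode, and the appended tasks have $V_k(\theta)\ge\frac34\delta_j$. So the sum of $V_k(\theta)$ over any final segment of the phase is nonnegative. Its sum over an arbitrary segment is at least $-\frac34\delta_jN_j\ge-\beta(\delta_j)\ge-\beta(\delta)$.

Any block of consecutive tasks meets each phase, except possibly the last phase it meets, in a final segment. Tasks after phase $J$ have $V_k(\theta)\ge0$. Hence $B_k(\theta^*-\delta)\le\beta(\delta)$ for all $k$ and $\delta$, whatever the coins show.

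\subsection{Completing the converse}

Let $q$ be the fraction of choice tasks in phase $j$ on which the algorithm uses the long mode. The sum of $U_{j+1}T[k]-R[k]$ over the phase equals
$$\tfrac14\,q\,\delta_jN_j\quad\text{after a burst,}\qquad\tfrac14(1-q)\,\delta_jN_j\quad\text{after a decline.}$$
The coin of phase $j$ is independent of $q$, so this sum has mean $\delta_jN_j/8$. By \eqref{eq:nested}, replacing $U_{j+1}$ by $\theta^*$ lowers the sum by at most $2\delta_jN_j/31$. Also $\delta_jN_j\ge\frac{31}{32}\beta(\delta_j)$. The expected cost of phase $j$ is therefore at least
$$\big(\tfrac18-\tfrac2{31}\big)\tfrac{31}{32}\,\beta(\delta_j)\ge\beta(\delta_j)/18 .$$
Later tasks have zero cost. Put $\Sigma=\sum_{j\le J}\beta(\delta_j)$. By \eqref{eq:boundary}, some outcome of the coins gives $\Reg(t)\ge\Sigma/18$.

It remains to compare $\Sigma$ with $\Lambda(t)$. Take $\epsilon=\delta_{J+1}$. By maximality of $J$, we have $\epsilon t<3\beta(\delta_{J+1})\le3A^5\Sigma$. By monotonicity of $\beta$,
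$$\Gamma(\epsilon)\le6\sum_{j\le J+1}\beta(\delta_j)\le12A^5\Sigma .$$
Thus $\Lambda(t)\le15A^5\Sigma$, which proves Theorem \ref{thm:converse}.

\subsection{Discussion}

Consider deterministic sequences with profile $\beta$. A controller that is told $\theta^*$ and uses the price $\theta^*-\epsilon$ has regret at most $\beta(\epsilon)+\epsilon t+1$. By Theorems \ref{thm:main} and \ref{thm:converse}, not knowing $\theta^*$ replaces $\beta(\epsilon)$ in this guarantee by its sum $\Gamma(\epsilon)$ over all coarser scales.

When $\beta$ is a positive power of $1/\delta$, the two have the same order. When $\beta\equiv b$, the time needed to guarantee accuracy $\epsilon$ rises from $O(b/\epsilon)$ to $\Theta((b/\epsilon)\log(1/\epsilon))$.

The converse also shows why some limit on burstiness is needed. On each constructed sequence, the price $\theta^*$ earns at least $\theta^*t-1$ by time $t$. Taking $\beta\equiv t/96$ shows that regret against the best schedule in hindsight can be linear in $t$.

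\section{Exploration is necessary}\label{sec:explore}

Return to Systems 0 and 1 of Section \ref{sec:jackpot}. The next result uses the change of measure argument from bandit theory \cite{lai}. The algorithm may know $h$.

\begin{thm}\label{thm:explore}
Let $1\le t\le1/h-1$. Fix a causal algorithm, and let $s$ be the expected total duration of the skips that it starts by time $t$ in System 0. Its regret in System 1 satisfies
$$\Reg(t)\ge\frac{(t-s)\,4^{-s}}{48}-1 .$$
\end{thm}

\begin{IEEEproof}
At the price $\theta^*=1/(2-h)$, performing an ordinary task is worse than skipping it by $(1-h)\theta^*-1/4\ge1/12$. It follows that $\E[V_k(\theta^*)]=h(1-\theta^*)-(1-h)h\theta^*=0$, so $\theta^*$ is the optimal rate of System 1.

The number of frames started by time $t$ is a bounded stopping time, so the sum of $V_k(\theta^*)$ over these frames has mean zero. Their expected cost is thus at least $1/12$ times the expected number of ordinary tasks performed on them. The regret is at least this expected cost minus $1$.

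Fix the random seed of the algorithm and run it on System 0. Suppose it starts $N$ frames by time $t$, and the skips among them have total duration $\sigma$. It then performs between $t-\sigma$ and $t+1$ tasks on these frames, and so
\begin{equation}\label{eq:count}
hN\le1+\sigma .
\end{equation}
In System 1, the first $N$ tasks are all ordinary with probability $(1-h)^N\ge4^{-hN}\ge4^{-1-\sigma}$. On this event the algorithm makes the same decisions. Therefore
$$\Reg(t)\ge\tfrac1{48}\,\E\big[(t-\sigma)^+4^{-\sigma}\big]-1 .$$
The function inside the expectation is convex in $\sigma$, so Jensen's inequality completes the proof.
\end{IEEEproof}

An algorithm with regret $O(\sqrt t)$ uniformly in $h$ must thus spend time $\frac14\log_2t-O(1)$ skipping tasks in System 0, where every task is identical and skipping is strictly suboptimal. The existing rules do not do this.

\begin{cor}
Consider the algorithm of \cite{neely21} with $T_{min}=h$ and $[\theta_{min},\theta_{max}]=[0,1]$. It uses a price $\theta[k]$ on frame $k$, and obtains $\theta[k+1]$ by projecting
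$$\theta[k]+\frac{R[k]-\theta[k]T[k]}{(k+2)h}$$
onto $[0,1]$. For every $\theta[0]\in[0,1]$, its regret in System 1 is at least $(t-4)/12288-1$ whenever $4\le t\le1/h-1$. The same holds if the price is the running reward per unit time \cite{neely13}, or the optimal rate for the empirical task distribution (as in \cite{boursier}).
\end{cor}

\begin{IEEEproof}
By Theorem \ref{thm:explore}, it suffices to show that $s\le4$. In System 0, every price at most $1/4$ performs the task. The last two rules therefore skip at most once.

For the first rule, let $k_0=\lceil1/h\rceil-2$. On frames $k\ge k_0$ the stepsize is at most $1$. Performing a task on such a frame moves the price toward $1/4$ without passing it, so all later tasks are also performed. A skip multiplies the price by $(k+1)/(k+2)$. If all frames from $k_0$ to $k-1$ are skipped, then $\theta[k]\le(k_0+1)/(k+1)$, which is at most $1/4$ once $k+1\ge4(k_0+1)$. So there are at most $4(k_0+1)\le4/h$ skips in total.
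\end{IEEEproof}

The same example shows that no algorithm can attain the bound of Theorem \ref{thm:main} for all profiles at once. Take $h=1/\lceil t+1\rceil$. System 0 sustains the rate $1/4$ with $\beta\equiv1$, and the regret there is at least $(s-1)/4$. Such an algorithm would therefore have $s=O(\log t)$.

Let $b=\lceil2s+2\rceil$, and consider the periodic sequence in which $b/h$ ordinary tasks are followed by $b$ jackpots. It sustains the rate $1/2$ with $\beta\equiv b$, so $\Lambda(t)=O(\log^2t)$. All prefix sums of $V_k(1/2)$ are nonpositive, so $W(t)\le t/2$ always. By Markov's inequality and \eqref{eq:count}, with probability at least $1/2$ the algorithm reaches no jackpot by time $t$, and then $W(t)\le t/4$. Its regret is at least $t/8$.

\section{Conclusion}

For every backlog profile, the minimax regret of renewal optimization is of order $\Lambda(t)$. It is attained by a sequence of price tests that requires neither independence nor a lower bound on frame lengths. For i.i.d.\ tasks the same method gives the square root and logarithmic rates in elapsed time, and it extends to concave utilities. Because short frames bring information faster, the problem has an exploration tradeoff even though all decision sets are observed.

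The results have three limitations. Durations are bounded, as in \cite{neely24,neely26}, whereas \cite{neely21} needs only second moments. The guarantees concern averages from time zero, rather than the arbitrary blocks treated in \cite{neely24,neely26}. Finally, the constants were chosen to keep the proofs short, and they are too large to guide a practical choice of $L$.

\end{document}
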